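\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ou}{\bar u}
\newcommand{\be}{\bar e}
\newcommand{\hu}{\widehat u^{*}}
\newcommand{\tu}{\tilde u}
\newcommand{\te}{\tilde e}
\newcommand{\clcone}{\operatorname{cl\,cone}}

\title{Full Stability of Variational Nash Equilibria in Elliptic
Optimal Control via a Local Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} This paper concerns nonconvex games in which
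several players control a semilinear elliptic equation under box
constraints. Qui and Wachsmuth characterized the full stability of a
\emph{variational Nash equilibrium} of such a game by the positivity of
a quadratic form on the directions that vanish wherever the multiplier
is nonzero. We give a short proof of their theorem, for Lipschitzian
and H\"olderian full stability and with perturbed costs, state equation
and bounds. Sufficiency comes from Banach's fixed point theorem, and
necessity from differentiating along one face of the box. No
generalized differentiation is used.

\section{Introduction}

When the players of a noncooperative game have nonconvex costs, it is
natural to study the strategies at which all of them satisfy their
first-order optimality conditions. These are the variational Nash
equilibria; see Rockafellar \cite{Rock}. One then asks whether such an
equilibrium persists, and how far it moves, when the data change.

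For games governed by a semilinear elliptic equation with box
constraints on the controls, Qui and Wachsmuth \cite[Theorem~4.12]{QW}
answered this question by an explicit second-order characterization of
full stability. We give a direct proof of that result, which is
Theorem~\ref{ThmMain} below.

Full stability of local minimizers goes back to Levy, Poliquin and
Rockafellar \cite{LPR}. Mordukhovich and Nghia extended it to infinite
dimensions \cite{MN14} and to variational systems \cite{MN16}. The
closest predecessors of the theorem of \cite{QW} are
\cite[Corollary~8.8]{MNP}, where the box is fixed, and \cite{QW19},
where there is one player. The proof in \cite{QW} shares their method.
It checks parametric prox-regularity and a constraint qualification in
order to apply the coderivative criteria of \cite{MN16}, which rest on
a theory of local maximal monotonicity. It then evaluates the
coderivative of the normal cone mapping by means of polyhedricity
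\cite{MN14}, and identifies the weak and strong outer limits of the
critical cones as in \cite{QW19}. None of these steps is needed here.

Our tools are older. Dafermos \cite{Daf} and Yen \cite{Yen} obtained
stability of locally strongly monotone variational inequalities from
the contraction principle and the regular dependence of the projection
on the parameter. We use the fixed point equation given by Robinson's
normal map \cite{Rob}, also called the Wiener--Hopf equation; see
Moudafi and Noor \cite{MoNo} for its use in sensitivity analysis. In
optimal control it is customary to exploit that strongly active
constraints remain active under perturbations that are small in
$L^\infty$; see, e.g., \cite{MT,CM}. Our compactness step is the usual
one for Legendre forms \cite{BS}, and it also occurs in \cite{QW}.

These methods do not apply as they stand. The operator of the game need
not be monotone near the equilibrium, and a tilt that is small only in
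$L^2$ can release strongly active constraints. Our observation is that,
if one projects first and takes the gradient step afterwards, the
contraction estimate needs strong monotonicity only between points that
carry \emph{normal vectors close to the reference multiplier}. For a
box, this restricted monotonicity follows from the second-order
condition by passing to almost everywhere convergent subsequences of the
normal vectors. The motion of the bounds enters only through the
pointwise formula for the projection. Apart from textbook functional
analysis, we quote only the standard properties of the control-to-state
map.

Section~2 sets up the game. Section~3 records a short existence proof,
which is independent of what follows. Section~4 proves the
characterization and deduces that fully stable equilibria are local Nash
equilibria. Section~5 contains some final comments.

\section{Preliminaries}

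\subsection{The parametric game}

Let $\Omega\subset\R^d$ with $d\le3$. For $w\in L^2(\Omega)$ let
$y=G(w)$ be the weak solution of
\begin{equation}\label{State}
  \mA y+f(x,y)=w\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
where $\mA y=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$. The
controls $u=(u_1,\dots,u_m)$ lie in the Hilbert space $H=L^2(\Omega)^m$,
with
\[
  \langle u,v\rangle=\sum_{k=1}^m\int_\Omega u_kv_k\,dx,\qquad
  \|u\|^2=\langle u,u\rangle .
\]
We identify $H$ with $L^2(X)$, where $X=\Omega\times\{1,\dots,m\}$.
Products and inequalities of elements of $H$ are understood almost
everywhere on $X$.

The game depends on a tilt parameter $u^*\in H$ and on a basic parameter
\[
  e=\big(e_Y,(e_{k,J},e_{k,\alpha},e_{k,\beta})_{k=1}^m\big)\in E\subset
  \mathcal E:=L^2(\Omega)\times
  \big(L^2(\Omega)\times L^\infty(\Omega)\times L^\infty(\Omega)\big)^m.
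\]
Here $E$ is any subset of the Banach space $\mathcal E$, with the induced
metric. Put
\begin{equation}\label{Cost}
  \mJ_k(u,e)=\int_\Omega\Big(L_k(x,y)+e_{k,J}\,y+\tfrac12\zeta_ku_k^2\Big)dx,
  \qquad y=G\Big(\sum_{i=1}^mB_iu_i+e_Y\Big),
\end{equation}
where $B_k,\zeta_k\in L^\infty(\Omega)$ and $\zeta_k\ge\zeta_0$ for a
constant $\zeta_0>0$. Player $k$ minimizes
$\mJ_k(u,e)-(u_k^*,u_k)_{L^2(\Omega)}$ over $u_k\in\Uad^k(e)$. We write
$\Uad(e)=\prod_k\Uad^k(e)$. The case of \emph{box constraints} is
\begin{equation}\label{Box}
  \Uad(e)=\{u\in H\mid\alpha^e\le u\le\beta^e\},\qquad
  \alpha^e_k=\alpha_k+e_{k,\alpha},\quad\beta^e_k=\beta_k+e_{k,\beta},
\end{equation}
with $\alpha_k,\beta_k\in L^\infty(\Omega)$. In Section~3 and
Subsection~4.1 the sets $\Uad^k(e)$ may be arbitrary bounded closed
convex subsets of $L^2(\Omega)$.

Let $F(u,e)=(\nabla_{u_k}\mJ_k(u,e))_{k=1}^m\in H$. Let $N_e(u)$ be the
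normal cone of convex analysis to $\Uad(e)$ at $u$, which is empty if
$u\notin\Uad(e)$.

\begin{Definition}
A \emph{variational Nash equilibrium} for $(u^*,e)$ is a solution $u$ of
\begin{equation}\label{VI}
  u^*\in F(u,e)+N_e(u).
\end{equation}
The set of these solutions is denoted by $\mS(u^*,e)$.
\end{Definition}

\subsection{Assumptions and smoothness of the data}

The following assumptions, taken from \cite{QW}, are in force throughout.
The functions $f,L_k:\Omega\times\R\to\R$ are measurable in $x$ and of
class $C^2$ in $y$. For every $M>0$ there are $C_M>0$ and
$\psi_M\in L^2(\Omega)$ such that the bounds below hold for a.a.\ $x$
and all $y\in[-M,M]$.
\begin{itemize}
\item[\bf(A1)] $f(\cdot,0)\in L^2(\Omega)$, $0\le\partial_yf\le C_M$,
$|\partial_y^2f|\le C_M$, and $\partial_y^2f(x,\cdot)$ is
$C_M$-Lipschitz on $[-M,M]$.
\item[\bf(A2)] $L_k(\cdot,0)\in L^1(\Omega)$, $|\partial_yL_k|\le\psi_M$,
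$|\partial_y^2L_k|\le C_M$, and $\partial_y^2L_k(x,\cdot)$ is
$C_M$-Lipschitz on $[-M,M]$.
\item[\bf(A3)] $\Omega$ is a bounded Lipschitz domain,
$a_{ij}\in L^\infty(\Omega)$, and $\mA$ is uniformly elliptic.
\end{itemize}

\begin{Theorem}[see {\cite[Theorems~2.1 and 2.4]{CRT}} and
{\cite[Chapter~4]{Tro}}]\label{ThmState}
The map $G:L^2(\Omega)\to H^1_0(\Omega)\cap C(\bar\Omega)$ is well
defined and of class $C^2$, and it takes weakly convergent sequences to
strongly convergent ones. The derivative $z=G'(w)h$ is the solution in
$H^1_0(\Omega)$ of $\mA z+\partial_yf(x,G(w))z=h$.
\end{Theorem}

The differential equation enters the later sections only through the next
lemma, in which $\zeta=(\zeta_1,\dots,\zeta_m)$.

\begin{Lemma}\label{LemF}
We have $F(u,e)=\zeta u+\Phi(u,e)$, where $\Phi:H\times\mathcal E\to H$ is
of class $C^1$ and every partial derivative $\Phi'_u(u,e)$ is a compact
operator. Moreover, $u^n\rightharpoonup u$ implies
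$\Phi(u^n,e)\to\Phi(u,e)$.
\end{Lemma}

\begin{proof}
By (A1), (A2) and Taylor's formula,
$\partial_yf(\cdot,y)\in L^\infty(\Omega)$,
$L_k(\cdot,y)\in L^1(\Omega)$ and
$\partial_yL_k(\cdot,y)\in L^2(\Omega)$ are $C^1$ functions of
$y\in C(\bar\Omega)$. The operator
$\mA^*+\partial_yf(\cdot,y):H^1_0(\Omega)\to H^{-1}(\Omega)$ is
invertible by the Lax--Milgram lemma, and inversion of operators is
smooth. Hence the adjoint state
\[
  \varphi_k=\big(\mA^*+\partial_yf(\cdot,y)\big)^{-1}
  \big(\partial_yL_k(\cdot,y)+e_{k,J}\big)\in H^1_0(\Omega)
\]
is a $C^1$ function of $(y,e)$. With $y$ as in \eqref{Cost}, the chain
rule gives $\nabla_{u_k}\mJ_k=\zeta_ku_k+B_k\varphi_k$. So
$\Phi=(B_k\varphi_k)_{k=1}^m$ inherits the asserted smoothness and
continuity from $G$. Its derivative factors through the compact embedding
$H^1_0(\Omega)^m\hookrightarrow H$.
\end{proof}

\begin{Remark}
Formula \eqref{Cost} is the cost used in the computations of \cite{QW}.
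The display \cite[(2.10)]{QW}, read literally, instead replaces $u_k$ by
$u_k+e_Y$ in the unperturbed cost and then adds the term with $e_{k,J}$.
In that case $\Phi_k$ is $\zeta_ke_Y$ plus $B_k$ times a sum of two
adjoint states. Lemma~\ref{LemF} holds with the same proof, so our
results cover both readings.
\end{Remark}

\subsection{Material from convex analysis}

If $\Uad(e)\ne\emptyset$, let $P_e$ be the metric projection onto it.
Recall that $P_e$ is nonexpansive, that $N_e$ is monotone, and that
\begin{equation}\label{Proj}
  u=P_ez\iff z-u\in N_e(u).
\end{equation}
For the box \eqref{Box} we have
$P_ez=\max\{\alpha^e,\min\{\beta^e,z\}\}$, and therefore
$|P_ez-P_{\te}z|\le|\alpha^e-\alpha^{\te}|+|\beta^e-\beta^{\te}|$. Thus
there is a constant $c$ such that, whenever both sets are nonempty,
\begin{equation}\label{LipProj}
  \|P_ez-P_{\te}z\|\le c\,\|e-\te\|\qquad\text{for all }z\in H.
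\end{equation}
The same formula and \eqref{Proj} show that, for $u$ in the box,
\begin{equation}\label{Sign}
  \lambda\in N_e(u)\iff u=\alpha^e\text{ on }\{\lambda<0\}
  \ \text{ and }\ u=\beta^e\text{ on }\{\lambda>0\}.
\end{equation}

\section{Existence of variational Nash equilibria}

In \cite[Theorems~3.1 and 3.3]{QW}, existence is derived from the
perturbation theory of $m$-accretive operators. The classical argument by
Schauder's theorem is enough.

\begin{Theorem}
If $\Uad(e)\neq\emptyset$, then $\mS(u^*,e)\ne\emptyset$ for every
$u^*\in H$.
\end{Theorem}

\begin{proof}
Let $\Pi$ be the projection onto $\Uad(e)$ for the equivalent inner
product $\langle\zeta\,\cdot,\cdot\rangle$. Since $\Uad(e)$ is weakly
sequentially compact, Lemma~\ref{LemF} shows that its self-map
$u\mapsto\Pi\big(\zeta^{-1}(u^*-\Phi(u,e))\big)$ is continuous and has
compact range. Schauder's theorem gives a fixed point $u$. It satisfies
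$\langle u^*-\Phi(u,e)-\zeta u,w-u\rangle\le0$ for all $w\in\Uad(e)$,
which is \eqref{VI}.
\end{proof}

\section{Full stability of variational Nash equilibria}

Fix $(\ou^*,\be)\in H\times E$ and $\ou\in\mS(\ou^*,\be)$. The associated
multiplier is $\hu=\ou^*-F(\ou,\be)\in N_{\be}(\ou)$, and the associated
quadratic form is
\[
  Q(v)=\langle F'_u(\ou,\be)v,v\rangle
  =\sum_{k,j=1}^m\nabla^2_{u_ku_j}\mJ_k(\ou,\be)(v_k,v_j).
\]

\begin{Definition}[\cite{MN16,QW}]
Let $\theta\in\{1,\frac12\}$. Suppose that there are neighborhoods $U$ of
$\ou$ and $W\subset H\times E$ of $(\ou^*,\be)$ such that
$\mS(u^*,e)\cap U$ is a single point $\vartheta(u^*,e)$ for each
$(u^*,e)\in W$, and constants $\kappa,\ell>0$ such that
\begin{equation}\label{FS}
  \big\|(u^*-\tu^*)-2\kappa\big(\vartheta(u^*,e)-\vartheta(\tu^*,\te)\big)\big\|
  \le\|u^*-\tu^*\|+\ell\,\|e-\te\|^\theta
\end{equation}
for all $(u^*,e),(\tu^*,\te)\in W$. Then $\ou$ is called
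\emph{Lipschitzian fully stable} if $\theta=1$, and \emph{H\"olderian
fully stable} if $\theta=\frac12$.
\end{Definition}

As in \cite[Lemma~3.3]{MN16}, the case $e=\te$ of \eqref{FS} is a
monotonicity inequality, because expanding the square gives
\begin{equation}\label{Square}
  \|p-2\kappa h\|\le\|p\|\iff\langle p,h\rangle\ge\kappa\|h\|^2.
\end{equation}
From now on we also assume:
\begin{itemize}
\item[\bf(A4)] $\Uad(e)\neq\emptyset$ for all $e\in E$ near $\be$. In the
case \eqref{Box}, also $\alpha^{\be}<\beta^{\be}$ a.e.
\end{itemize}
Remark~\ref{RemConv} compares (A4), and our use of the Hilbert norm, with
the wording of \cite{QW}.

\subsection{Convex admissible sets}

We begin with a sufficient condition and a necessary one. The first asks
for strong monotonicity of $F$ only between points with normal vectors
near $\hu$.

\begin{Theorem}\label{ThmSuff}
Let \eqref{LipProj} hold for $e,\te$ near $\be$. Suppose that there are
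$\kappa>0$ and a neighborhood $O$ of $(\ou,\hu,\be)$ in
$H\times H\times E$ such that
\begin{equation}\label{Mono}
  \langle F(u,e)-F(\tu,e),u-\tu\rangle\ge\kappa\|u-\tu\|^2
\end{equation}
whenever $(u,\lambda,e),(\tu,\tilde\lambda,e)\in O$, $\lambda\in N_e(u)$
and $\tilde\lambda\in N_e(\tu)$. Then $\ou$ is Lipschitzian fully stable.
\end{Theorem}

\begin{proof}
Let $\mu>\kappa$ be a Lipschitz constant of the $C^1$ map $F$ near
$(\ou,\be)$, and put
\[
  \gamma=\kappa/\mu^2,\qquad q=(1-\kappa^2/\mu^2)^{1/2}<1,\qquad
  R_e(z)=P_ez-\gamma F(P_ez,e).
\]
By \eqref{Proj}, the formulas $z=u+\gamma(u^*-F(u,e))$ and $u=P_ez$ define
mutually inverse bijections between $\mS(u^*,e)$ and the set of solutions
of
\begin{equation}\label{Fix}
  z=R_e(z)+\gamma u^*.
\end{equation}
At the reference parameters, $\ou$ corresponds to $\bar z=\ou+\gamma\hu$.

For \emph{any} $z\in H$, the point $u=P_ez$ has the normal vector
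$\lambda=(z-u)/\gamma\in N_e(u)$, and $(u,\lambda)\to(\ou,\hu)$ as
$(z,e)\to(\bar z,\be)$. So there is a closed ball $Z$ about $\bar z$, of
radius $r>0$, such that \eqref{Mono} and the Lipschitz bound for $F$ apply
to $u=P_ez$ and $\tu=P_e\tilde z$ for all $z,\tilde z\in Z$ and all $e$
near $\be$. Hence
\[
  \|R_e(z)-R_e(\tilde z)\|^2
  \le(1-2\gamma\kappa+\gamma^2\mu^2)\|u-\tu\|^2\le q^2\|z-\tilde z\|^2 .
\]
By \eqref{LipProj} we also have $\|R_e(z)-R_{\te}(z)\|\le C\|e-\te\|$ for
$z\in Z$ and $e,\te$ near $\be$, where $C=c+\gamma\mu(c+1)$.

For $(u^*,e)$ near $(\ou^*,\be)$, the contraction $R_e+\gamma u^*$
therefore moves $\bar z$ by at most $(1-q)r$, and so maps $Z$ into
itself. By Banach's theorem, \eqref{Fix} has exactly one solution
$z(u^*,e)$ in $Z$. Subtracting two instances of \eqref{Fix} gives
\[
  (1-q)\,\|z(u^*,e)-z(\tu^*,\te)\|\le\gamma\|u^*-\tu^*\|+C\|e-\te\|.
\]
Thus $\vartheta(u^*,e):=P_ez(u^*,e)\in\mS(u^*,e)$ is Lipschitz
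continuous, say with constant $\ell_0>0$, and
$\vartheta(\ou^*,\be)=\ou$. Choose a neighborhood $U$ of $\ou$ and a
product neighborhood $W$ of $(\ou^*,\be)$ such that
$u+\gamma(u^*-F(u,e))\in Z$ on $U\times W$. Then shrink $W$ so that
$\vartheta(W)\subset U$. Uniqueness in $Z$ gives
$\mS(u^*,e)\cap U=\{\vartheta(u^*,e)\}$ on $W$.

Finally, $u=\vartheta(u^*,e)$ and $\tu=\vartheta(\tu^*,e)$ lie in
$P_e(Z)$, so they satisfy \eqref{Mono}. Since $N_e$ is monotone,
$\langle u^*-\tu^*,u-\tu\rangle\ge\kappa\|u-\tu\|^2$. By \eqref{Square},
this is \eqref{FS} for $\te=e$. Replacing $\tu$ by $\vartheta(\tu^*,\te)$
changes the left side by at most $2\kappa\ell_0\|e-\te\|$, which proves
\eqref{FS} with $\theta=1$ and $\ell=2\kappa\ell_0$.
\end{proof}

Next let $D=\{w\mid\hu\in N_{\be}(w)\}$. This is the face of $\Uad(\be)$
on which $\langle\hu,\cdot\rangle$ is maximal. It is convex and contains
$\ou$.

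\begin{Theorem}\label{ThmNec}
If $\ou$ is H\"olderian fully stable with constant $\kappa$, then
$Q(v)\ge\kappa\|v\|^2$ for all $v\in\clcone(D-D)$.
\end{Theorem}

\begin{proof}
By homogeneity and continuity it suffices to treat $v=w-\tilde w$ with
$w,\tilde w\in D$. For $0<t\le1$, the points $u^t=\ou+t(w-\ou)$ and
$\tu^t=\ou+t(\tilde w-\ou)$ lie in $D$. So they solve \eqref{VI} for
$e=\be$ with the tilts $F(u^t,\be)+\hu$ and $F(\tu^t,\be)+\hu$. As
$t\downarrow0$, the points tend to $\ou$ and the tilts to $\ou^*$. For
small $t$ the points are therefore the corresponding values of
$\vartheta$, and \eqref{FS} and \eqref{Square} give
\[
  \langle F(u^t,\be)-F(\tu^t,\be),tv\rangle\ge\kappa t^2\|v\|^2.
\]
Divide by $t^2$ and let $t\downarrow0$.
\end{proof}

We also need the following standard consequence of compactness.

\begin{Lemma}\label{LemQ}
If $\|h^n\|=1$, $h^n\rightharpoonup v$ and $\limsup_nQ(h^n)\le0$, then
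$Q(v)\le0$ and $v\ne0$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{LemF}, $Q(h)=\langle\zeta h,h\rangle+\langle Kh,h\rangle$
with $K$ compact. The first term is weakly lower semicontinuous, and
$\langle Kh^n,h^n\rangle\to\langle Kv,v\rangle$. Hence $Q(v)\le0$. If
$v=0$, then $\liminf_nQ(h^n)\ge\zeta_0>0$, contrary to the hypothesis.
\end{proof}

\subsection{Admissible sets given by box constraints}

We can now prove the characterization of Qui and Wachsmuth.

\begin{Theorem}[{\cite[Theorem~4.12]{QW}}]\label{ThmMain}
Let {\rm(A1)--(A4)} be satisfied, with $\Uad(e)$ given by \eqref{Box}, and
put
\[
  V=\{v\in H\mid v_k\,\hu_k=0\ \text{a.e.\ in }\Omega
  \text{ for }k=1,\dots,m\}.
\]
The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\ou$ is Lipschitzian fully stable;
\item[\rm(ii)] $\ou$ is H\"olderian fully stable;
\item[\rm(iii)] $Q(v)>0$ for all $v\in V\setminus\{0\}$.
\end{itemize}
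\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Shrink $W$ so that $\|e-\te\|\le1$ in \eqref{FS}.

\smallskip
(ii)$\Rightarrow$(iii). By Theorem~\ref{ThmNec} it suffices to show that
$V\subset\clcone(D-D)$. Write $a=\alpha^{\be}$ and $b=\beta^{\be}$. For
$v\in V$ with $|v|\le b-a$, define
\[
  w=a+\max\{v,0\},\qquad\tilde w=a+\max\{-v,0\}\qquad\text{on }\{\hu=0\},
\]
and $w=\tilde w=\ou$ elsewhere. Then $w,\tilde w\in D$ by \eqref{Sign},
and $v=w-\tilde w$. Since $a<b$ a.e., an arbitrary $v\in V$ is the limit
of $v\chi_{\{|v|\le n(b-a)\}}$ as $n\to\infty$, and these are positive
multiples of functions of the kind just treated.

\smallskip
(iii)$\Rightarrow$(i). Boxes satisfy \eqref{LipProj}, so we only have to
check the monotonicity hypothesis of Theorem~\ref{ThmSuff}. If it fails,
there are sequences
\[
  e^n\to\be,\qquad u^n,\tu^n\to\ou,\qquad\lambda^n,\tilde\lambda^n\to\hu
\]
with $\lambda^n\in N_{e^n}(u^n)$, $\tilde\lambda^n\in N_{e^n}(\tu^n)$ and
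\[
  \langle F(u^n,e^n)-F(\tu^n,e^n),u^n-\tu^n\rangle<\tfrac1n\|u^n-\tu^n\|^2 .
\]
In particular $u^n\ne\tu^n$. Put $h^n=(u^n-\tu^n)/\|u^n-\tu^n\|$. Since
$F'_u$ is continuous, the mean value theorem gives $\limsup_nQ(h^n)\le0$.
Passing to a subsequence, we may assume that $h^n\rightharpoonup v$ and
that $\lambda^n,\tilde\lambda^n\to\hu$ almost everywhere.

At almost every $x\in X$ with $\hu(x)\neq0$, both $\lambda^n(x)$ and
$\tilde\lambda^n(x)$ eventually have the sign of $\hu(x)$. By
\eqref{Sign}, $u^n(x)$ and $\tu^n(x)$ then equal the same bound of the box
$\Uad(e^n)$, so $h^n(x)=0$. Thus the sets
\[
  X_j=\{x\in X\mid h^n(x)=0\text{ for all }n\ge j\},\qquad j=1,2,\dots,
\]
cover $\{\hu\ne0\}$ up to a null set. The weak limit $v$ vanishes on each
$X_j$, because $\|\chi_{X_j}v\|^2=\lim_n\langle h^n,\chi_{X_j}v\rangle=0$.
Hence $v\in V$. By Lemma~\ref{LemQ}, $v\ne0$ and $Q(v)\le0$, which
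contradicts (iii).
\end{proof}

The link with local Nash equilibria \cite[Theorem~4.13]{QW} follows by the
usual argument for second-order sufficiency; compare \cite{BS}.

\begin{Corollary}
In the setting of Theorem~\ref{ThmMain}, let $\ou$ be fully stable. Then,
for each $k$ and with the other controls fixed at their values in $\ou$,
the control $\ou_k$ is a strict local minimizer of
$\mJ_k(u,\be)-(\ou^*_k,u_k)_{L^2(\Omega)}$ over $u_k\in\Uad^k(\be)$.
\end{Corollary}

\begin{proof}
Otherwise there are points $\ou+t_nh^n\in\Uad(\be)$ at which this cost is
no larger than at $\ou$, where $t_n\downarrow0$, $\|h^n\|=1$,
$h^n\rightharpoonup v$, and only the $k$-th component of $h^n$ is nonzero.
The gradient of the cost with respect to $u_k$ at $\ou$ is $-\hu_k$, and
$\hu h^n\le0$ by \eqref{Sign}. Taylor's formula gives
\[
  t_n\|\hu h^n\|_{L^1(X)}+\tfrac12t_n^2\,Q(h^n)+o(t_n^2)\le0 .
\]
Hence $\limsup_nQ(h^n)\le0$, and $\hu h^n\to0$ in $L^1(X)$ because
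$Q(h^n)$ is bounded. Since $\hu h^n\rightharpoonup\hu v$ in $L^1(X)$, we
get $v\in V$. Now Lemma~\ref{LemQ} contradicts (iii).
\end{proof}

\begin{Remark}\label{RemConv}
We have made two conventions explicit. The theorem is false without either
of them.

(a) In \cite{QW}, assumption (A4) asks that $\Uad(e)\ne\emptyset$ on a
closed ball $\bar B_\varrho(\be)\subset E$. For a ball of $\mathcal E$,
adding $\varrho$ to one lower bound at a time shows that
$\beta^{\be}-\alpha^{\be}\ge\varrho$, so our (A4) is weaker. If the ball
is only taken relative to $E$, then
(iii)$\Rightarrow$(i)$\Rightarrow$(ii) still holds, since these steps do
not use $\alpha^{\be}<\beta^{\be}$. The converse can then fail. Indeed, if
$E=\{\be\}$ and $\alpha^{\be}=\beta^{\be}$, then $\mS$ is a constant
single-valued map whatever $Q$ is, while the choice $\ou^*=F(\ou,\be)$
gives $V=H$.

(b) The norm in \eqref{FS} is the Hilbert norm, as in the results of
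\cite{MN16} applied in \cite{QW}. It cannot be replaced by the sum norm,
which \cite{QW} adopts as a general convention for products. To see this,
take $\Omega=(0,\pi)$, $\mA=-d^2/dx^2$, $f=0$, $m=2$, $(B_1,B_2)=(4,1)$,
$(\zeta_1,\zeta_2)=(5,1)$, $L_1=0$, $L_2=y^2/2$, bounds $\pm1$,
$\ou=\ou^*=0$ and $\be=0$. Then
$F(u,0)=(5u_1,\,u_2+\mA^{-2}(4u_1+u_2))$ and $0\le\mA^{-2}\le I$, so
\[
  Q(v)\ge5\|v_1\|^2-4\|v_1\|\|v_2\|+\|v_2\|^2>0\qquad\text{for }v\ne0.
\]
For small $t>0$, the point $t(\sin x,-2\sin x)$ solves \eqref{VI} with the
tilt $t(5\sin x,0)$. Comparing it with $\ou$ in the sum norm turns
\eqref{FS} into $|5-2\kappa|+4\kappa\le5$, which fails for every
$\kappa>0$.
\end{Remark}

\section{Concluding remarks}

We have derived the characterization of full stability from one
contraction estimate, one compactness argument and a differentiation along
a face. The proof uses only that $F$ is of class $C^1$, that
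$F'_u(\ou,\be)$ is a coercive operator plus a compact one, and that the
bounds depend on the parameter in a Lipschitz way as elements of $L^2$. In
particular, it remains valid when the perturbations of the bounds are
measured in $L^2$ rather than in $L^\infty$, as long as the boxes are
nonempty.

The intermediate results of \cite[Subsection~4.1]{QW}, stated for general
convex sets in terms of coderivatives and limits of critical cones, are
bypassed here rather than reproved. Their role is taken by
Theorems~\ref{ThmSuff} and \ref{ThmNec}, neither of which needs
polyhedricity. For general sets, some hypothesis such as \eqref{LipProj}
is unavoidable in a sufficient condition, as is seen when $\Uad(e)$ is a
single point that depends discontinuously on $e$.

\begin{thebibliography}{99}

\bibitem{BS} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of
Optimization Problems}, Springer, New York, 2000.

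\bibitem{CRT} E.~Casas, J.~C. de los Reyes and F.~Tr\"oltzsch, Sufficient
second-order optimality conditions for semilinear control problems with
pointwise state constraints, \emph{SIAM J. Optim.} 19 (2008), 616--643.

\bibitem{CM} E.~Casas and M.~Mateos, Quadratic convergence of an SQP method
for some optimization problems with applications to control theory,
arXiv:2505.22750, 2025.

\bibitem{Daf} S.~Dafermos, Sensitivity analysis in variational
inequalities, \emph{Math. Oper. Res.} 13 (1988), 421--434.

\bibitem{LPR} A.~B. Levy, R.~A. Poliquin and R.~T. Rockafellar, Stability
of locally optimal solutions, \emph{SIAM J. Optim.} 10 (2000), 580--604.

\bibitem{MT} K.~Malanowski and F.~Tr\"oltzsch, Lipschitz stability of
solutions to parametric optimal control for elliptic equations,
\emph{Control Cybernet.} 29 (2000), 237--256.

\bibitem{MN14} B.~S. Mordukhovich and T.~T.~A. Nghia, Full Lipschitzian and
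H\"olderian stability in optimization with applications to mathematical
programming and optimal control, \emph{SIAM J. Optim.} 24 (2014),
1344--1381.

\bibitem{MN16} B.~S. Mordukhovich and T.~T.~A. Nghia, Local monotonicity
and full stability for parametric variational systems, \emph{SIAM J.
Optim.} 26 (2016), 1032--1059. Numbering as in arXiv:1409.2018.

\bibitem{MNP} B.~S. Mordukhovich, T.~T.~A. Nghia and D.~T. Pham, Full
stability of general parametric variational systems, \emph{Set-Valued Var.
Anal.} 26 (2018), 911--946. Numbering as in arXiv:1708.06631.

\bibitem{MoNo} A.~Moudafi and M.~A. Noor, Sensitivity analysis for
variational inclusions by Wiener--Hopf equation techniques, \emph{J. Appl.
Math. Stochastic Anal.} 12 (1999), 223--232.

\bibitem{QW19} N.~T. Qui and D.~Wachsmuth, Full stability for a class of
control problems of semilinear elliptic partial differential equations,
\emph{SIAM J. Control Optim.} 57 (2019), 3021--3045.

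\bibitem{QW} N.~T. Qui and D.~Wachsmuth, Full stability for variational
Nash equilibriums of parametric optimal control problems of PDEs,
arXiv:2002.08635, 2020.

\bibitem{Rob} S.~M. Robinson, Normal maps induced by linear
transformations, \emph{Math. Oper. Res.} 17 (1992), 691--714.

\bibitem{Rock} R.~T. Rockafellar, Variational analysis of Nash equilibrium,
\emph{Vietnam J. Math.} 46 (2018), 73--85.

\bibitem{Tro} F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential
Equations: Theory, Methods and Applications}, American Mathematical
Society, Providence, 2010.

\bibitem{Yen} N.~D. Yen, Lipschitz continuity of solutions of variational
inequalities with a parametric polyhedral constraint, \emph{Math. Oper.
Res.} 20 (1995), 695--708.

\end{thebibliography}
\end{document}
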